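# Monotone Smooth Sensitivity: Halfway Between PolyPlace and Laplace

Claude

*Autonomous unpublished manuscript*

## Abstract

The PolyPlace mechanism of Hladík and Tětek releases a real-valued query with $\varepsilon$-differential privacy by adding noise proportional to its $\gamma$-smooth sensitivity $S(D)$. It needs $\alpha=\varepsilon/\gamma>1$, and its error exceeds $tS(D)/\varepsilon$ with probability $\Theta((1+t/\alpha)^{-\alpha})$. Laplace noise of the same scale would give $e^{-t}$, but is not private.

We determine how far PolyPlace can be improved when $S$ is monotone under the addition of records, as it is for subgraph counts, join sizes and coverage functions. For $\varepsilon\le 1$ and every $\gamma>0$, the best failure probability that can be guaranteed for all such queries is the *geometric mean* of the two tails, up to a factor polynomial in $2+t+\gamma/\varepsilon$. As $\alpha$ decreases to $2$, the best root mean squared error grows like $\ln\frac1{\alpha-2}$, against $(\alpha-2)^{-1/2}$ for PolyPlace.

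Our mechanisms are biased, are tuned to the error criterion, and are not claimed to be efficient. They use more than the two numbers $q(D)$ and $S(D)$. We show that this is necessary, and that without monotonicity PolyPlace is optimal up to constant factors.

## 1 Introduction

Smooth sensitivity [14] lets a private mechanism add less noise on datasets where the query is stable. Under pure differential privacy, the noise is heavy-tailed. Hladík and Tětek [9] designed the PolyPlace distribution for this setting. It has smaller variance than its predecessors, and it allows every smoothness parameter $\gamma<\varepsilon$. Still, for fixed $\gamma/\varepsilon$, its error at confidence $1-\beta$ grows like $\beta^{-\gamma/\varepsilon}$, and its variance diverges as $\gamma$ approaches $\varepsilon/2$.

For general queries, these losses are unavoidable (Appendix B). The hard examples have two datasets of low sensitivity separated by a region of high sensitivity. Many queries have no such pair. Deleting an edge never increases the local sensitivity of the triangle count, so two graphs of low sensitivity are joined, through their intersection, by graphs of low sensitivity. How much is this property worth?

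We answer this for the whole class of queries with monotone smooth sensitivity. Neighboring datasets differ by adding or removing a record, and error is measured in units of $S(D)/\varepsilon$.

**Theorem 1** (Informal version of Theorem 6). *Let $0<\varepsilon\le1$, $\gamma>0$ and $\alpha=\varepsilon/\gamma$. Consider $\varepsilon$-DP mechanisms, in the worst case over datasets and over real queries with monotone $\gamma$-smooth sensitivity. For each $t>0$, the least possible probability of an error larger than $t$ is*
$$\sqrt{e^{-t}\,(1+t/\alpha)^{-\alpha}},$$
*up to a factor $(2+t+\gamma/\varepsilon)^{O(1)}$. The least possible root mean squared error is $\Theta\big(1+\ln\frac{\alpha}{\alpha-2}\big)$ if $\gamma<\varepsilon/2$, and infinite otherwise.*

The following table compares the resulting errors.

| | Error at confidence $1-\beta$ ($\alpha>1$ fixed, $\beta\to0$) | Root mean squared error ($\alpha\downarrow2$) |
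|---|---|---|
| PolyPlace [9] | $\Theta(\beta^{-1/\alpha})$ | $\Theta((\alpha-2)^{-1/2})$ |
| Optimum, all queries | $\Theta(\beta^{-1/\alpha})$ | $\Theta((\alpha-2)^{-1/2})$ |
| Optimum, monotone $S$ | $(2+o(1))\ln(1/\beta)$ | $\Theta(\ln\frac1{\alpha-2})$ |

Thus, for fixed $\gamma/\varepsilon$ and high confidence, adapting to a monotone sensitivity costs asymptotically a factor of exactly two over Laplace noise of the local scale. The restriction $\gamma<\varepsilon$ also disappears. A larger $\gamma$ costs only a term of order $\ln(\gamma/\varepsilon)$, and this is tight (Corollary 7). None of the bounds depends on the size of the dataset, the range of the query or its global sensitivity.

The improvement has two limits. First, the mechanism must be tuned to $t$, because any single mechanism with bounded median error has polynomial tails on some query in the class (Lemma 15). Second, PolyPlace needs only the values $q(D)$ and $S(D)$, and no generic mechanism of this kind gains anything from monotonicity of $S$ (Claim 17). Our lower bounds concern the worst query in the class, and a particular query such as the triangle count may be easier.

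### 1.1 Technical Overview

Give each dataset the interval of acceptable answers $q(D)\pm RS(D)$, where $R=t/\varepsilon$. If two datasets at distance $k$ have disjoint intervals, then every private mechanism fails on one of them with probability $\Omega(e^{-\varepsilon k/2})$.

For constant sensitivity, the smallest such $k$ is about $2R$, which gives the Laplace tail. For general smooth sensitivity it is about $2\ln(1+\gamma R)/\gamma$, because the sensitivity can rise and then fall along the path. This gives the PolyPlace tail. For monotone sensitivity, some shortest path never rises above its higher endpoint. The smallest $k$ is then about $R+\ln(1+\gamma R)/\gamma$, the average of the two previous values.

Most of the work is in matching this lower bound. We spend a $1/t$ fraction of the privacy budget on a rough location and scale, which we call an *anchor*. The anchor yields polynomially many candidate answers. By Helly's theorem, one candidate is acceptable for all relevant datasets within distance about $k/2$ of the input. Selecting a candidate with the exponential mechanism would lose half of the exponent. We recover that half by capping the output probabilities and showing that the normalizing constant changes slowly. The same step, with a cap built from the PolyPlace density, gives the bound on the squared error.

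### 1.2 Related Work

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [14]. Further noise distributions were given by Bun and Steinke [3], Hladík and Tětek [9], and Yamamoto and Shibuya [16]. All of these mechanisms see only $q(D)$ and $S(D)$. Bun and Steinke point out that such noise must have polynomial tails under pure privacy. Appendix B is a quantitative form of this observation.

The closest work uses Lipschitz extensions [2, 10] or down sensitivity. It includes the recursive mechanism [4], the generalized exponential mechanism [15], R2T [5], the shifted inverse mechanism [7], and privacy wrappers [11]. Error logarithmic in $1/\beta$ already appears in this literature. Down sensitivity can be much smaller than $S$, and several of these mechanisms are efficient, so our results do not subsume theirs. Their guarantees carry a factor that grows with the size or range of the query, or with the number of candidate sensitivities. To our knowledge, the sharp exponent in Theorem 1, the tight dependence on $\gamma/\varepsilon$, and the bound on the squared error are new.

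Our anchor combines two ideas from this literature: applying the inverse sensitivity mechanism [1] to a shifted statistic, as in [7], and adding noise to a Lipschitz extension. Durfee [6] gives another refinement of inverse sensitivity. Our lower bounds use group privacy and packing, as in [8].

## 2 Preliminaries

### 2.1 Differential Privacy

The datasets $\mathcal D$ are either all finite subsets or all finite multisets of a countable universe. We write $D\sim D'$ if one is obtained from the other by adding a record, and $d$ for the induced distance. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(D)\in A]\le e^\varepsilon\Pr[M(D')\in A]$ for all $D\sim D'$ and all measurable $A$. Throughout,
$$0<\varepsilon\le1,\qquad \gamma>0,\qquad \alpha=\varepsilon/\gamma .$$
Implicit constants are absolute unless we say otherwise.

**Definition 2.** Let $q:\mathcal D\to\mathbb R$. A function $S:\mathcal D\to(0,\infty)$ is a *$\gamma$-smooth upper bound* for $q$ if, for all $D\sim D'$,
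$$|q(D)-q(D')|\le S(D)\qquad\text{and}\qquad S(D)\le e^\gamma S(D').$$
If in addition $S$ is nondecreasing under inclusion, or nonincreasing under inclusion, we call $(q,S)$ a *monotone pair*. The query itself need not be monotone.

The local sensitivity is $\mathrm{LS}_q(D)=\sup_{D'\sim D}|q(D)-q(D')|$. The smooth sensitivity is $\mathrm{SS}^\gamma_q(D)=\sup_{D'}e^{-\gamma d(D,D')}\mathrm{LS}_q(D')$. When it is finite and positive, it is the least $\gamma$-smooth upper bound [14]. The next two facts are proved in Appendix A.

**Fact 3.** *If $\mathrm{LS}_q$ is monotone, then so is $\mathrm{SS}^\gamma_q$. This holds for every nondecreasing set function $q$ that is supermodular (such as a subgraph count or a join size) or submodular (such as a coverage function).*

### 2.2 The PolyPlace Mechanism

**Fact 4** (from [9]). *Let $\gamma<\varepsilon$, let $S$ be a $\gamma$-smooth upper bound for $q$, and let $\pi_D$ be the density of $q(D)+\mathrm{PolyPlace}(S(D)/\gamma,\alpha)$. Then $\pi_D\le e^\varepsilon\pi_{D'}$ whenever $D\sim D'$. If $|y-q(D)|=xS(D)/\varepsilon$ with $x\ge1$, then*
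$$\pi_D(y)=\frac{c_\alpha\,\varepsilon}{2S(D)}\,(1+x/\alpha)^{-\alpha-1},\qquad c_\alpha=\Theta(1).$$
*The error exceeds $tS(D)/\varepsilon$ with probability $\Theta((1+t/\alpha)^{-\alpha})$. For $\alpha>2$, the variance is $\Theta\big(\frac{\alpha}{\alpha-2}\big)\,S(D)^2/\varepsilon^2$.*

## 3 Optimal Error for Monotone Smooth Sensitivity

**Definition 5.** Given $q$ and $S$, let $I_t(D)=\{y:|y-q(D)|\le tS(D)/\varepsilon\}$. For a mechanism $M$, let
$$\mathrm{fail}_t(M)=\sup_D\Pr[M(D)\notin I_t(D)],\qquad \mathrm{rms}(M)=\sup_D\frac{\varepsilon}{S(D)}\sqrt{\mathbb E\,(M(D)-q(D))^2}.$$
Finally, let
$$\Phi(t)=\tfrac12\big(t+\alpha\ln(1+t/\alpha)\big).$$

The geometric mean in Theorem 1 is $e^{-\Phi(t)}$. Note that $\Phi(0)=0$ and $\frac12\le\Phi'\le1$.

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for all $0<\varepsilon\le1$, $\gamma>0$ and $t>0$.*

*(a) Every monotone pair has an $\varepsilon$-DP mechanism with $\mathrm{fail}_t(M)\le(2+t+\gamma/\varepsilon)^C e^{-\Phi(t)}$.*

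*(b) For some monotone pair, every $\varepsilon$-DP mechanism has $\mathrm{fail}_t(M)\ge\frac19e^{-\Phi(t)}$.*

*(c) If $\gamma<\varepsilon/2$, every monotone pair has an $\varepsilon$-DP mechanism with $\mathrm{rms}(M)\le C\big(1+\ln\frac\alpha{\alpha-2}\big)$.*

*(d) For some monotone pair, every $\varepsilon$-DP mechanism has $\mathrm{rms}(M)\ge C^{-1}\big(1+\ln\frac\alpha{\alpha-2}\big)$ if $\gamma<\varepsilon/2$, and $\mathrm{rms}(M)=\infty$ otherwise.*

*In (b) and (d), the query is nondecreasing and supermodular, and $S=\mathrm{SS}^\gamma_q=\mathrm{LS}_q$.*

*Proof.* Parts (a), (b) and (c) are Lemmas 11, 14 and 12, respectively.

For (d), take the query of Lemma 15 and suppose that $\rho=\mathrm{rms}(M)$ is finite. Markov's inequality gives $\mathrm{fail}_{2\rho}(M)\le\frac12$. Applying the lemma to the squared error on the empty dataset, we get
$$\rho^2\ \ge\ \tfrac18\,e^{-4\rho-\alpha-3}\sum_{i\ge0}6^{(2-\alpha)i}.$$
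For $\alpha\le2$ the sum diverges, a contradiction. For $2<\alpha\le3$ it is at least $1/((\alpha-2)\ln6)$. Since $\rho^2\le e^{2\rho}$, this gives $\rho\ge\frac16\ln\frac1{\alpha-2}-O(1)$. For every $\alpha$, part (b) with $t=1$ gives a query on which $\mathrm{rms}(M)^2\ge1/(9e)$. Taking the query with the larger bound proves (d). ∎

**Corollary 7.** *Let $t^*(\beta)$ be the infimum of the $t$ for which every monotone pair has an $\varepsilon$-DP mechanism with $\mathrm{fail}_t\le\beta$. For $\beta\le1/100$,*
$$t^*(\beta)=\Theta\big(\ln(1/\beta)+\ln(2+\gamma/\varepsilon)\big).$$
*For fixed $\gamma/\varepsilon$ and $\beta\to0$, we have $t^*(\beta)=2\ln(1/\beta)+O(\ln\ln(1/\beta))$, where the constant may depend on $\gamma/\varepsilon$.*

*Proof.* The second statement and the upper bound in the first follow by solving (a) and (b) for $t$. Part (b) also gives $t^*\ge\ln\frac1{9\beta}\ge\frac12\ln\frac1\beta\ge2$. Now let $\alpha\le1$ and let $t$ be any feasible radius. The probabilities in Lemma 15 sum to at most one, so
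$$\frac1{\alpha\ln6}\le\sum_{i\ge0}6^{-\alpha i}\le2e^{2t+4}.$$
Hence $t^*\ge\frac12\ln(\gamma/\varepsilon)-O(1)$. The two lower bounds together give the claim. ∎

### 3.1 Proving the Upper Bounds

Fix a monotone pair $(q,S)$. Monotonicity is used only through the following lemma.

**Lemma 8.** *For all datasets $D,D'$,*
$$|q(D)-q(D')|\le d(D,D')\max\{S(D),S(D')\}.$$
*Moreover, if $d(D,D')\le2\Phi(t)/\varepsilon$, then $I_t(D)$ and $I_t(D')$ intersect.*

*Proof.* Let $k=d(D,D')$. By symmetry and scaling, assume $S(D')=1$ and $S(D)=e^{-\gamma\tau}$ with $\tau\ge0$. Smoothness gives $\tau\le k$.

Take a shortest path $D=D_0,\dots,D_k=D'$ that does all removals first if $S$ is nondecreasing, and all additions first if $S$ is nonincreasing. Along it, $S(D_i)\le1$ by monotonicity, and $S(D_i)\le e^{\gamma(i-\tau)}$ by smoothness. Therefore
$$|q(D)-q(D')|\le\sum_{i<k}S(D_i)\le\int_0^k\min\{e^{\gamma(x-\tau)},1\}\,dx=k-\tau+\frac{1-e^{-\gamma\tau}}\gamma .$$
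This is at most $k$, which proves the first claim.

Put $R=t/\varepsilon$ and $z=(1+\gamma R)e^{-\gamma\tau}$. The assumption of the second claim reads $k\le R+\ln(1+\gamma R)/\gamma$, that is, $k-\tau\le R+(\ln z)/\gamma$. Using $\ln z\le z-1$, we obtain
$$|q(D)-q(D')|\le R+\frac{z-e^{-\gamma\tau}}{\gamma}=R\,(1+e^{-\gamma\tau})=R\,(S(D')+S(D)).\qquad∎$$

We next construct the anchor.

**Lemma 9.** *Let $\varepsilon_0,\beta\in(0,1)$, let $m\ge0$ be an integer, and put*
$$h=\Big\lceil\frac8{\varepsilon_0}\ln\frac{32(1+\gamma/\varepsilon_0)}\beta\Big\rceil .$$
*There is an $\varepsilon_0$-DP mechanism that, on input $D$, outputs $\Delta>0$ and $c\in\mathbb R$ such that with probability at least $1-\beta$:*

1. *$\Delta\le eS(E)$ for every $E$ with $d(D,E)\le m$;*
2. *$S(D)\le e^{\gamma(m+2h)}\Delta$;*
3. *$|c-q(E)|\le(2m+5h+d(D,E))\max\{\Delta,S(E)\}$ for every dataset $E$.*

*Given $\Delta$, the output $c$ has a Laplace distribution with scale $2\Delta/\varepsilon_0$.*

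*Proof.* **The scale.** Let
$$\ell_k(D)=\min\{\lceil\ln S(E)\rceil:d(D,E)\le k\},\qquad g=\ell_{m+h}.$$
The minimum exists by smoothness. If $d(D,D')\le k$, then every dataset within distance $m+h$ of $D$ is at most $k$ steps from one within distance $m+h$ of $D'$. Hence $|g(D)-g(D')|\le\gamma k+1$.

For $j\in g(\mathcal D)$, let $\mathrm{len}_D(j)=\min\{d(D,D'):g(D')=j\}$. At most $2\gamma k+3$ values of $j$ have $\mathrm{len}_D(j)\le k$. Thus, for every $a>0$,
$$\sum_je^{-a\,\mathrm{len}_D(j)}\le\int_0^\infty ae^{-ak}(2\gamma k+3)\,dk=\frac{2\gamma}a+3 .$$
Sample $j$ with probability proportional to $e^{-\varepsilon_0\mathrm{len}_D(j)/4}$, and set $\Delta=e^j$. The score has sensitivity one, so this is $\varepsilon_0/2$-DP [13]. The normalizing sum is at least one, so
$$\Pr[\mathrm{len}_D(j)>h]\le e^{-\varepsilon_0h/8}\,(16\gamma/\varepsilon_0+3)\le\beta/2 .$$

Suppose $\mathrm{len}_D(j)\le h$. Comparing balls gives $\ell_{m+2h}(D)\le j\le\ell_m(D)$. The upper bound on $j$ is property 1. The lower bound provides a dataset $D_0$ with $d(D,D_0)\le m+2h$ and $S(D_0)\le\Delta$, which gives property 2.

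**The location.** The set $H_j=\{E:S(E)\le e^j\}$ is nonempty for every $j\in g(\mathcal D)$. By Lemma 8, $q$ is $\Delta$-Lipschitz on $H_j$ with respect to $d$. McShane's extension [12],
$$q_j(D)=\inf_{E\in H_j}\big(q(E)+\Delta\,d(D,E)\big),$$
is therefore finite and $\Delta$-Lipschitz on $\mathcal D$, and equals $q$ on $H_j$. Output $c=q_j(D)+\mathrm{Lap}(2\Delta/\varepsilon_0)$. This step is $\varepsilon_0/2$-DP for each $j$.

The noise exceeds $h\Delta$ in absolute value with probability $e^{-\varepsilon_0h/2}\le\beta/2$. If neither bad event occurs, then $|c-q(D_0)|\le(m+3h)\Delta$. By Lemma 8,
$$|q(D_0)-q(E)|\le(m+2h+d(D,E))\max\{\Delta,S(E)\}.$$
Adding these two bounds gives property 3. ∎

The next lemma imposes a cap on the output density. The cap may vary at the full rate $e^\varepsilon$, yet renormalizing needs no additional budget.

**Lemma 10.** *Let $F_D$ be probability densities with respect to a common measure, and let $G_D$ be measurable functions with values in $[0,\infty]$. Suppose that $F_D\le e^{\varepsilon/2}F_{D'}$ and $G_D\le e^\varepsilon G_{D'}$ for all $D\sim D'$. Suppose also that, for every $D$,*
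$$\Pr_{y\sim F_D}[G_D(y)<2F_D(y)]\le\tfrac1{24}.$$
*Then there is an $\varepsilon$-DP mechanism with densities $f_D\le G_D$.*

*Proof.* The integral of $\min\{\lambda F_D,G_D\}$ is continuous in $\lambda$. It is at most $1$ for $\lambda=1$ and at least $23/12$ for $\lambda=2$. Choose $\lambda_D\in[1,2]$ so that $f_D=\min\{\lambda_DF_D,G_D\}$ integrates to one. It suffices to show that $\lambda_D\le e^{\varepsilon/2}\lambda_{D'}$ for $D\sim D'$, since then $f_D\le e^\varepsilon f_{D'}$.

We may assume $\lambda_D\ge\lambda_{D'}$, which implies $f_D\ge e^{-\varepsilon}f_{D'}$. Let
$$B=\{G_D<2F_D\}\cup\{G_{D'}<2F_{D'}\},$$
and write $F_D(B)$ and $f_D(B)$ for the corresponding probabilities. Both $F_D(B)$ and $F_{D'}(B)$ are at most $(1+e^{1/2})/24\le\frac18$. In particular, $f_{D'}(B)\le\frac14$.

Neither cap is active outside $B$. Hence $\lambda_D(1-F_D(B))=1-f_D(B)$, and likewise for $D'$. Using $f_D(B)\ge(1-\varepsilon)f_{D'}(B)$ and $F_{D'}(B)\ge(1-\varepsilon/2)F_D(B)$, we get
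$$\frac{\lambda_D}{\lambda_{D'}}=\frac{1-f_D(B)}{1-f_{D'}(B)}\cdot\frac{1-F_{D'}(B)}{1-F_D(B)}\le\Big(1+\frac\varepsilon3\Big)\Big(1+\frac\varepsilon{14}\Big)\le e^{\varepsilon/2}.\qquad∎$$

**Lemma 11.** *For every $t>0$, some $\varepsilon$-DP mechanism has $\mathrm{fail}_t(M)\le W^{O(1)}e^{-\Phi(t)}$, where $W=2+t+\gamma/\varepsilon$.*

*Proof.* The claim is trivial for $t<2$, so let $t\ge2$. Put $\varepsilon_0=\varepsilon/t$ and $\varepsilon_1=\varepsilon-\varepsilon_0$.

**The anchor.** Run Lemma 9 with budget $\varepsilon_0$, $m=0$ and $\beta=e^{-t}$. Both $\varepsilon h$ and $\gamma h$ are at most $W^{O(1)}$. Given the output $(\Delta,c)$, call a dataset $E$ *good* if
$$\Delta/e\le S(E)\le e^{2\gamma h}\Delta\qquad\text{and}\qquad|c-q(E)|\le14h\,S(E).$$
Since $5e<14$, the input is good with probability at least $1-e^{-t}$. The rest of the mechanism will be $\varepsilon_1$-DP for every fixed $(\Delta,c)$, whether or not the input is good.

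**The candidates.** Let
$$Y=\Big\{c+\frac{z\,e^i\Delta}\varepsilon:\ i,z\in\mathbb Z,\ -1\le i\le2\gamma h,\ |z|\le e(14\varepsilon h+t)\Big\}.$$
Then $N=|Y|\le W^{O(1)}$. Put $r=\Phi(t-1)/\varepsilon$. For $y\in Y$, let $B_y$ be the set of good datasets $E$ with $y\notin I_t(E)$, and define
$$u_D(y)=\max\{0,\ r-d(D,B_y)\},$$
where the distance to an empty set is $\infty$. This penalty has sensitivity one.

We claim that every dataset $D$ has a candidate of penalty zero. Let $\mathcal E$ be the set of good datasets within distance $r$ of $D$. If $\mathcal E$ is empty, any candidate works. Otherwise, by Lemma 8, the compact intervals $I_{t-1}(E)$ for $E\in\mathcal E$ intersect pairwise. They therefore have a common point $x$.

Choose $E^*\in\mathcal E$ minimizing the integer $i=\lfloor\ln(S(E^*)/\Delta)\rfloor$, and put $s=e^i\Delta$. Then $-1\le i\le2\gamma h$, and $s\le S(E)$ for every $E\in\mathcal E$. Moreover,
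$$|x-c|\le(14h+t/\varepsilon)\,S(E^*)\le e(14\varepsilon h+t)\,s/\varepsilon .$$
So some $y\in Y$ has $|x-y|\le s/\varepsilon$. This $y$ lies in $I_t(E)$ for every $E\in\mathcal E$, and thus $u_D(y)=0$.

**The selection.** On $Y$, define
$$F_D(y)\propto e^{-\varepsilon_1u_D(y)/4},\qquad G_D(y)=2(24N)^3e^{-\varepsilon_1u_D(y)} .$$
These satisfy the ratio conditions of Lemma 10 with budget $\varepsilon_1$. By the claim, $F_D(y)\le e^{-\varepsilon_1u_D(y)/4}$, so $G_D\ge2(24N)^3F_D^4$. Hence $G_D(y)<2F_D(y)$ implies $F_D(y)<1/(24N)$, and such candidates have total probability at most $1/24$. Lemma 10 now gives an $\varepsilon_1$-DP selection that outputs each $y$ with probability at most $G_D(y)$. By composition, the whole mechanism is $\varepsilon$-DP.

If the input $D$ is good, then every candidate outside $I_t(D)$ has penalty $r$. Therefore
$$\mathrm{fail}_t(M)\le e^{-t}+2\cdot24^3N^4e^{-\varepsilon_1r}.$$
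Finally, $t\ge\Phi(t)$ and $\varepsilon_1r=(1-1/t)\,\Phi(t-1)\ge\Phi(t)-2$. ∎

For the squared error, we must also control how far the output lands when it misses the interval.

**Lemma 12.** *If $\alpha>2$, some $\varepsilon$-DP mechanism has $\mathrm{rms}(M)=O\big(1+\ln\frac\alpha{\alpha-2}\big)$.*

*Proof.* For $\alpha\ge3$, use PolyPlace. Otherwise, put
$$\theta=\alpha-2,\qquad m=\Big\lceil\frac{C_1(1+\ln(1/\theta))}\varepsilon\Big\rceil,\qquad t=33\,\varepsilon m,$$
where $C_1\ge130$ is a sufficiently large absolute constant.

Consider the mechanism of Lemma 9 with this $m$, with $\varepsilon_0=\varepsilon/2$, and with $\beta=1/48$. Then $h\le130/\varepsilon\le m$. Let $F_D$ be the marginal density of its output $c$, so that $F_D\le e^{\varepsilon/2}F_{D'}$ for neighbors. With $\pi$ as in Fact 4 and $\inf\emptyset=\infty$, define
$$G_D(y)=\theta\cdot\inf\big\{e^{\varepsilon d(D,E)}\pi_E(y):\ E\in\mathcal D,\ y\notin I_t(E)\big\}.$$
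Then $G_D\le e^\varepsilon G_{D'}$ for neighbors, and $G_D\le\theta\pi_D$ outside $I_t(D)$. If Lemma 10 applies, its mechanism satisfies, by Fact 4,
$$\mathrm{rms}(M)^2\le t^2+\theta\cdot O(1/\theta),$$
which is the claim. It remains to check the last hypothesis of Lemma 10.

Fix $D$, and let $p(\cdot\mid\Delta)\le\varepsilon/(8\Delta)$ be the conditional density of $c$. Given $\Delta$, the ratio $F_D(c)/p(c\mid\Delta)$ has mean one. By Markov's inequality, $F_D(c)\le6\varepsilon/\Delta$ except with probability $1/48$. It is therefore enough to show that properties 1–3 of Lemma 9 imply
$$G_D(c)\ge12\varepsilon/\Delta. \tag{1}$$

Properties 1 and 3 give $|c-q(D)|\le7em\,S(D)$, so $c\in I_t(D)$. Consider any $E$ with $c\notin I_t(E)$. Replace $E$ by the first dataset on a shortest path from $D$ to $E$ whose interval misses $c$. Since $\pi$ is $\varepsilon$-DP, this does not increase $e^{\varepsilon d(D,E)}\pi_E(c)$. Now $E$ has a neighbor whose interval contains $c$, so
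$$t<\frac{\varepsilon\,|c-q(E)|}{S(E)}\le e^\gamma t+\varepsilon\le3t .$$
As $2<\alpha<3$, Fact 4 gives $\pi_E(c)=\Omega(t^{-4}\varepsilon/S(E))$.

Write $k=d(D,E)$. We claim that
$$e^{\varepsilon k}/S(E)\ge e^{\varepsilon m}/\Delta. \tag{2}$$
If $S(E)<\Delta/e$, then $k>m$ by property 1, and (2) follows. Otherwise, property 3 and $c\notin I_t(E)$ give $33m<e(7m+k)$, so $k>5m$. By property 2 and $\gamma<\varepsilon/2$, we have $S(E)\le e^{\varepsilon(3m+k)/2}\Delta$. Hence $e^{\varepsilon k}/S(E)\ge e^{\varepsilon(k-3m)/2}/\Delta$, and (2) follows again.

We conclude that
$$G_D(c)=\Omega\big(\theta\,(\varepsilon m)^{-4}e^{\varepsilon m}\big)\cdot\varepsilon/\Delta .$$
Since $\varepsilon m\ge C_1(1+\ln(1/\theta))$, this gives (1) once $C_1$ is large enough. ∎

### 3.2 Proving the Lower Bounds

The queries below depend only on how many records of each type a dataset contains. If datasets are sets, we take a universe with infinitely many records of each type.

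**Lemma 13.** *Let $M$ be $\varepsilon$-DP, let $d(D,D')=k$, and let $I,I'$ be disjoint intervals. Then $\Pr[M(D)\notin I]$ or $\Pr[M(D')\notin I']$ is at least $\frac12e^{-\varepsilon\lceil k/2\rceil}$.*

*Proof.* Some dataset $E$ is within distance $\lceil k/2\rceil$ of both $D$ and $D'$. One of the two intervals is missed by $M(E)$ with probability at least $\frac12$. Apply group privacy. ∎

For $\Lambda\ge1$, define
$$\psi_\Lambda(n)=\sum_{j=0}^{n-1}\min\{e^{\gamma j},\Lambda\}.$$

**Lemma 14.** *For every $t>0$, there is a query with nondecreasing $S=\mathrm{SS}_q^\gamma=\mathrm{LS}_q$ on which every $\varepsilon$-DP mechanism has $\mathrm{fail}_t(M)\ge\frac19e^{-\Phi(t)}$.*

*Proof.* Put $R=t/\varepsilon$, $\Lambda=1+\gamma R$ and $\tau=(\ln\Lambda)/\gamma$, and let $q(D)=\psi_\Lambda(|D|)$. Its local sensitivity is $\min\{e^{\gamma|D|},\Lambda\}$. This function is nondecreasing and $\gamma$-smooth, so it equals the smooth sensitivity.

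Let $D$ have $n=\lceil\tau+R\rceil+1\le2\Phi(t)/\varepsilon+2$ records. Then
$$q(D)-q(\emptyset)>\int_0^{n-1}\min\{e^{\gamma x},\Lambda\}\,dx\ge\frac{\Lambda-1}\gamma+R\Lambda=R\,(S(\emptyset)+S(D)).$$
So $I_t(\emptyset)$ and $I_t(D)$ are disjoint. Lemma 13 gives
$$\mathrm{fail}_t(M)\ge\tfrac12e^{-\varepsilon(n+1)/2}\ge\tfrac12e^{-\Phi(t)-3/2}\ge\tfrac19e^{-\Phi(t)}.\qquad∎$$

**Lemma 15.** *There is a query with nondecreasing $S=\mathrm{SS}_q^\gamma=\mathrm{LS}_q$, with $q(\emptyset)=0$ and $S(\emptyset)=1$, that has the following property. If $M$ is $\varepsilon$-DP and $\mathrm{fail}_t(M)\le\frac12$ for some $t\ge0$, then there are disjoint intervals $J_i\subseteq[6^i/(2\varepsilon),\infty)$, $i=0,1,\dots$, with*
$$\Pr[M(\emptyset)\in J_i]\ge\tfrac12\,e^{-2t-\alpha-3}\,6^{-\alpha i}.$$

*Proof.* Let $n_i$ be the number of records of type $i\ge0$, and let $q(D)=\sum_i\psi_{6^i}(n_i)$. The local sensitivity is $\max_i\min\{e^{\gamma n_i},6^i\}$. It is nondecreasing and $\gamma$-smooth, so it equals the smooth sensitivity.

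Put $w=\lceil(2t+\alpha+1)/\varepsilon\rceil$. Let $D_i$ consist of $\lceil i\ln6/\gamma\rceil+w$ records of type $i$, so that $S(D_i)=6^i$. In the sum defining $q(D_i)$, the last $w$ terms equal $6^i$. The earlier terms add up to at most
$$\frac{6^i}{1-e^{-\gamma}}\le(1+1/\gamma)\,6^i\le w\,6^i .$$
Since $t/\varepsilon\le w/2$, the interval $J_i=I_t(D_i)$ lies in $[\frac12w6^i,\frac52w6^i]$. These intervals are disjoint, and $w\ge1/\varepsilon$.

Finally, $\Pr[M(D_i)\in J_i]\ge\frac12$ and $\varepsilon\,d(\emptyset,D_i)\le\alpha i\ln6+2t+\alpha+3$. Group privacy completes the proof. ∎

## A Deferred Proofs

*Proof of Fact 3.* Suppose that $\mathrm{LS}_q$ is nondecreasing and $D\subseteq E$. Given any $D'$, let $E'=D'\cup E$, taking the larger multiplicity for multisets. Then $\mathrm{LS}_q(E')\ge\mathrm{LS}_q(D')$ and $d(E,E')\le d(D,D')$. Hence $\mathrm{SS}_q^\gamma(E)\ge\mathrm{SS}_q^\gamma(D)$. The nonincreasing case is symmetric, with intersections in place of unions.

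For a nondecreasing set function, $\mathrm{LS}_q(D)=\sup_x\big(q(D\cup\{x\})-q(D\setminus\{x\})\big)$. Each term is nondecreasing in $D$ if $q$ is supermodular, and nonincreasing if $q$ is submodular. ∎

*Proof of Fact 4.* Theorem 8 of [9] states that $q(D)+\mathrm{PolyPlace}(\mathrm{SS}_q^\gamma(D)/\gamma,\alpha)$ is $\varepsilon$-DP for $\gamma<\varepsilon$, for any query and any symmetric adjacency relation. To pass to a smooth upper bound $S$, fix $D\sim D'$ and consider a path of four datasets with query values
$$q(D)-S(D),\quad q(D),\quad q(D'),\quad q(D')+S(D').$$
The two middle datasets have smooth sensitivities exactly $S(D)$ and $S(D')$. Since the densities are continuous, the theorem gives $\pi_D\le e^\varepsilon\pi_{D'}$ everywhere.

The formula for $\pi_D$ is the outer branch of Definition 6 of [9], with
$$c_\alpha=\frac{(\alpha+1)(1-\alpha^{-2})^\alpha}{2(1-1/\alpha)^\alpha+\alpha-1}.$$
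This is continuous and positive on $(1,\infty)$, with limits $4/3$ and $1$ at the two ends. So $c_\alpha=\Theta(1)$.

For $t\ge1$, the tail probability is $c_\alpha(1+t/\alpha)^{-\alpha}$. For $t\le1$, both the tail probability and $(1+t/\alpha)^{-\alpha}$ are $\Theta(1)$. The variance follows from
$$\int_0^\infty2t\,(1+t/\alpha)^{-\alpha}\,dt=\frac{2\alpha^2}{(\alpha-1)(\alpha-2)}.\qquad∎$$

## B Other Settings for Smooth Sensitivity

This appendix justifies the middle row of the table in Section 1. It also shows that our mechanisms cannot be replaced by a better noise distribution.

**Claim 16.** *For every $t>0$, there is a query on which every $\varepsilon$-DP mechanism has $\mathrm{fail}_t(M)\ge\frac1{15}(1+t/\alpha)^{-\alpha}$. For $\alpha>2$, there is a query on which every $\varepsilon$-DP mechanism has $\mathrm{rms}(M)^2=\Omega\big(\frac\alpha{\alpha-2}\big)$. In both cases $S=\mathrm{SS}^\gamma_q$, which need not be monotone.*

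*Proof.* It suffices to use any smooth upper bound $S$, because decreasing $S$ can only increase both error measures. Let $r=\lceil\ln(1+t/\alpha)/\gamma\rceil+1$. On datasets with $n$ records, define
$$S^{(t)}(n)=e^{\gamma\max\{0,\,r-|n-r|\}},\qquad q^{(t)}(n)=\sum_{j=0}^{n-1}\min\{S^{(t)}(j),S^{(t)}(j+1)\}.$$
Then $S^{(t)}$ is a $\gamma$-smooth upper bound for $q^{(t)}$, and it equals $1$ at $n=0$ and at $n=2r$. Also,
$$q^{(t)}(2r)=2\sum_{j=0}^{r-1}e^{\gamma j}>2\int_0^{r-1}e^{\gamma x}\,dx\ge2t/\varepsilon .$$
By Lemma 13, the failure probability at $n=0$ or at $n=2r$ is at least $\frac12e^{-\varepsilon r}\ge\frac1{15}(1+t/\alpha)^{-\alpha}$.

For the second statement, use record types $i=0,\dots,N-1$, with $t_i=2^i$ and the corresponding $r_i$. Let
$$q=\sum_iq^{(t_i)}(n_i),\qquad S=\max_iS^{(t_i)}(n_i).$$
Fix a block of $2r_i$ records of each type $i$, and include each block in $D$ independently with probability $\frac12$. Then $S(D)=1$. Let $X=\varepsilon|M(D)-q(D)|$. Pairing the datasets that differ only in block $i$, the argument above gives $\Pr[X>2^i]\ge\frac1{30}(1+2^i/\alpha)^{-\alpha}$. Since $X^2\ge\frac34\sum_i4^i\,\mathbf 1[X>2^i]$, we get
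$$\mathbb E X^2\ge\frac1{40}\sum_{i<N}4^i(1+2^i/\alpha)^{-\alpha}\ge\frac1{120}\int_1^{2^N}2x\,(1+x/\alpha)^{-\alpha}\,dx .$$
For large $N$, this is $\Omega\big(\frac\alpha{\alpha-2}\big)$. ∎

**Claim 17.** *Let $K(v,s)$ be a randomized map such that $D\mapsto K(q(D),S(D))$ is $\varepsilon$-DP for every monotone pair. Then its worst-case errors over monotone pairs obey both lower bounds of Claim 16.*

*Proof.* Take any $(v,s)$ and $(v',s')$ with $s\le s'\le e^\gamma s$ and $|v-v'|\le s$. Assigning $(v,s)$ to the empty dataset and $(v',s')$ to all other datasets defines a monotone pair. So the distributions of $K(v,s)$ and $K(v',s')$ are within a factor $e^\varepsilon$ of each other. It follows that $K$ is private for every query and every $\gamma$-smooth upper bound, including those of Claim 16. Each value $(v,s)$ occurs in some monotone pair, so the lower bounds transfer. ∎
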